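# An Integral Test for the Sampling Cost of Stochastic Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic recurrent neural network learns its real probabilities only by sampling them, and the same probabilities must serve inputs of all lengths. We determine how many samples a language requires. Let $T$ be computable, non-decreasing and unbounded. With no limit on computation time, a language is decided with $k$ stochastic cells and $T(n)$ samples of each if and only if, for some computable measure,
$$\sum_n \frac{H(n)^{1/k}-H(n-1)^{1/k}}{\sqrt{T(n)}}<\infty,$$
where $1/H(n)$ is the probability of the language up to length $n$. For efficiently computable, polynomially bounded resources, the same test governs the time needed to simulate prefix advice. In particular, the $O(f^2)$ simulation of $\log f$ advice bits stated by Cabessa and Strozecki is unattainable with one cell, under any encoding. For polynomial $f$, time $f^2(\log f)^2(\log\log f)^\gamma$ suffices for all advices exactly when $\gamma>2$. For such resources, replacing $k$ cells by one raises time $T$ to $\Theta(T^k)$ in the worst case. Finally, we determine all inclusions between classes with polynomially bounded numbers of samples.

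## 1. Introduction

A real number can hold infinitely much information, but a computing device has to spend time to reach it. Recurrent neural networks are a natural setting in which to measure this expense.

Siegelmann and Sontag showed that, in polynomial time, networks with rational weights decide $\mathbf P$ and networks with real weights decide $\mathbf{P/poly}$ [16, 17]. Siegelmann then considered rational networks with stochastic cells, which fire with fixed real probabilities, and obtained $\mathbf{BPP/log^*}$ [15]. Balcázar, Gavaldà and Siegelmann graded analog networks by the Kolmogorov complexity of their weights [2].

Cabessa and Strozecki extended this grading to evolving and stochastic networks, and gave explicit costs for the underlying simulations [6]. Their Proposition 12 makes two statements. A stochastic network running in time $f$ can be simulated with $\log(5f)$ bits of prefix advice. Conversely, a probabilistic machine running in time $f$ with $\log f$ bits of prefix advice can be simulated by a network in time $O(f^2)$. They work with a single stochastic cell, to which several cells can be reduced. We ask how far these three simulations can be improved.

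For one input length, the answer is classical: $T$ samples of $k$ cells distinguish about $T^{k/2}$ probability vectors. A network, however, has one vector for all lengths. At every length, vectors that lead to different decisions must be kept apart by a margin, and the space taken by this margin is lost for all later lengths.

In this paper, we compute the accumulated loss. Theorem 3 gives a necessary and sufficient condition for an arbitrary language to be decidable with $k$ cells and a given computable number of samples, when computation time is unrestricted. Necessity follows from the Brunn–Minkowski inequality, and sufficiency from a recursive packing with small separators.

The theorem has the following consequences. Those about time assume efficiently computable, polynomially bounded resources.

- For polynomial $f$, one cell can simulate every advice of length $\log f$ in time $O(f^2(\log f)^2(\log\log f)^\gamma)$ if $\gamma>2$. For $\gamma\le2$, this fails for almost every advice. Hence the quadratic bound of [6, Proposition 12(ii)] does not hold. The polynomial-time equivalence derived from it in [6] is unaffected.
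- The advice needed to simulate $k$ cells for time $T$ has length $\frac k2\log T+O(1)$.
- Reducing $k$ cells to one turns time $T$ into $O(T^k)$, and this is optimal.
- One cell sampled $n^2$ times is strictly more powerful than two cells sampled $n$ times, although both carry $\log n+O(1)$ bits. Two cells catch up with $n(\log n)^{1+\varepsilon}$ samples, but not with $n\log n$.

Section 2 reviews earlier work, and Sections 3 and 4 fix the notation and the model. Section 5 proves the integral test. Section 6 applies it to advice, Section 7 derives the hierarchies, and Section 8 concludes.

## 2. Related Works

Reading advice from the bias of a coin is the basis of the results in [6, 15]. Aaronson and Drucker read $s$ bits with $O(4^s)$ tosses, in a model where the bias may change with the input length [1]. For a fixed bias, Dimitrijevs and Yakaryılmaz read the $s$-th bit with $64^s$ tosses [7]. The base-4 encoding of [6] yields $s$ bits with $O(16^s)$ tosses. The leading term $\frac k2\log T$ for the information in $k$ sampled parameters is familiar from Rissanen's work [14]. We know of no earlier lower bound beyond this term for a fixed bias, and of no characterization for individual languages.

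Several of our ideas have antecedents. For one cell, the lower bound amounts to summing the gaps of a closed subset of the line, as in the work of Besicovitch and Taylor [5], and the upper bound is arithmetic coding with gaps. A convergent series also governs the optimal redundancy of coding into random oracles [3, 4]. Lemma 2 is an elementary relative of geometric separator theorems [12] and of Guth's width–volume inequality [9].

## 3. Preliminaries

Let $\Sigma=\{0,1\}$. For a language $L$, put $L^{\le n}=L\cap\Sigma^{\le n}$. For $\alpha\in\Sigma^\omega$, put $\alpha|m=\alpha_0\cdots\alpha_{m-1}$. Logarithms are binary, and distances are taken in the maximum norm. A *random* sequence is a Martin-Löf random one; almost every sequence is random [11].

A *bound* is a computable, non-decreasing, unbounded function $T:\mathbb N\to\mathbb N$, normalized by $T(0)=1$. A non-decreasing function $\mathbb N\to\mathbb N$ is *regular* if it is polynomially bounded and computable from the binary notation of $n$ in time polynomial in $\log n$. A *time bound* is a regular bound with $T(n)\ge n$. Expressions such as $n(\log n)^\gamma$ have rational exponents, and are understood to be rounded to regular functions and adjusted at small $n$.

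The class $\mathbf{PTMA}[\alpha,a,T]$ consists of the languages decided in time $O(T)$, with error at most $1/3$, by a multitape probabilistic Turing machine that receives $\alpha|a(n)$ with each input of length $n$. In [6], longer prefixes must also give the same decisions. For regular $a$ this is no restriction, since the machine can ignore the extra bits.

A *computable measure* is a probability measure $\mu$ on the set of languages such that
$$\mu_n(\sigma)=\mu\{L:L^{\le n}=\sigma\}$$
is a rational number computable from $n$ and $\sigma$. We set
$$H_{\mu,L}(n)=1/\mu_n(L^{\le n}).$$
Thus $\log H_{\mu,L}(n)$ is the description length of $L^{\le n}$ under $\mu$. Up to an additive constant, it bounds the monotone Kolmogorov complexity of $L^{\le n}$ [11].

For a non-decreasing function $H\ge1$, with the convention $H(-1)=0$, define the Stieltjes sum
$$I_k(H,T)=\sum_{n\ge0}\frac{H(n)^{1/k}-H(n-1)^{1/k}}{\sqrt{T(n)}}.$$
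We let $I_k(H,T)=\infty$ if $H$ takes the value $\infty$.

The *scale* of a length $n$ with respect to $T$ is the least $i\ge0$ such that $T(n)\le4^i$. Let $N_i$ be the largest length of scale at most $i$. The sum of $2^{-i}$ over all $i$ with $n\le N_i$ lies between $T(n)^{-1/2}$ and $2T(n)^{-1/2}$. Exchanging summations therefore gives
$$I_k(H,T)\le\sum_{i\ge0}2^{-i}H(N_i)^{1/k}\le2I_k(H,T).\tag{1}$$
In particular, if $H'=O(H)$ and $I_k(H,T)<\infty$, then $I_k(H',T)<\infty$. Since $T$ is non-decreasing, we also have
$$H(n)^{1/k}\le I_k(H,T)\sqrt{T(n)}.\tag{2}$$

We use three classical results.

- **Brunn–Minkowski inequality** [8]. Nonempty compact sets $A,B\subseteq\mathbb R^k$ satisfy $\operatorname{vol}(A+B)^{1/k}\ge\operatorname{vol}(A)^{1/k}+\operatorname{vol}(B)^{1/k}$.
- **Abel–Dini theorem** [10]. If $z_i>0$ and the partial sums $Z_i=\sum_{r\le i}z_r$ tend to infinity, then $\sum z_i/Z_i^s$ converges exactly when $s>1$.
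- **Peano's curve** [13]. There is a surjection $\varphi:[0,1]\to[0,1]^k$ with $\|\varphi(t)-\varphi(t')\|=O(|t-t'|^{1/k})$. Its ternary digit formula evaluates it at rational points, to $m$ digits, in polynomial time.

## 4. Stochastic Recurrent Neural Networks

We use the model of [6, 15]. A *network with $k$ cells* is a finite recurrent network with saturated-linear activation, rational weights and a rational initial state. Besides its two input lines, it has $k$ stochastic cells. At every step, cell $r$ takes the value $1$ with probability $p_r$ and $0$ otherwise, independently of all other draws.

The network reads a word and announces its decision at a time that depends only on the length of the word. It *decides* $L$ if it errs with probability at most $1/3$ on each word. We assume $p\in(0,1)^k$, since a constant cell can be replaced by a bias and an unused cell.

The network has *sample bound* $T$ if its decision on inputs of length $n$ depends only on the input and on the values of the stochastic cells during the first $T(n)$ steps. We consider two classes, in which the probabilities may be chosen freely:

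- $\mathbf{SNN}_k[T]$ consists of the languages decided with $k$ cells in time $O(T)$;
- $\mathbf{SAMP}_k[T]$ consists of the languages decided with $k$ cells and sample bound $T$, in any time.

Rational networks simulate multitape Turing machines with constant slowdown [17], so we describe networks by algorithms. A clock running in parallel makes the decision time depend only on the input length. A network can push the values of its cells onto stacks from the first step on. It can thus apply any total computable function to its input and its first $T(n)$ samples. By von Neumann's trick, it can also obtain $O(T)$ fair bits from $O(T)$ fresh samples, failing with probability at most $1/100$.

Conversely, a Turing machine can simulate $T$ steps of a network in time $O(T^2)$, given the values of the cells. Indeed, the activations are $O(T)$-bit integers over a common denominator, and are multiplied only by constants.

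**Lemma 1.** *Consider a network with $k$ cells and computable sample bound $T$. Let $F_w(q)$ be the probability that it accepts $w$ when its probabilities are replaced by $q$. Then $F_w$ is an integer polynomial computable from $w$. For $0<\eta<1/2$ and $q,q'\in[\eta,1-\eta]^k$,*
$$|F_w(q)-F_w(q')|\le k\sqrt{2T(|w|)/\eta}\;\|q-q'\|.$$

*Proof.* The decision is a computable Boolean function $g_w$ of the array $X$ of samples. Hence $F_w(q)=\mathbb E_q[g_w(X)]$ is a computable polynomial. Differentiation gives
$$\frac{\partial F_w}{\partial q_r}=\mathbb E_q\Big[g_w(X)\sum_{t<T(|w|)}\frac{X_{r,t}-q_r}{q_r(1-q_r)}\Big].$$
By Cauchy–Schwarz, the absolute value is at most $\sqrt{T(|w|)/(q_r(1-q_r))}$. Finally, $q_r(1-q_r)\ge\eta/2$. ∎

## 5. The Integral Test

Our construction repeatedly divides a region of probability vectors into separated parts. These regions can become very irregular, so we need a cutting lemma that assumes nothing about their shape. Two points of $\mathbb Z^k$ are *adjacent* if their distance is $1$. Put $C=2\cdot3^k+2$.

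**Lemma 2.** *Let $R\subseteq\mathbb Z^k$ be finite, and let $u\ge1$ be an integer with $u^k\le|R|$. There is a set $A\subseteq R$ of $u^k$ points such that at most $Cu^{k-1}$ points of $R\setminus A$ are adjacent to $A$.*

*Proof.* A *box* is a translate of $\{1,\dots,u\}^k$. Its *shell* is the set of outside points adjacent to it, and has $(u+2)^k-u^k\le3^ku^{k-1}$ points. Averaging over all translates shows that every nonempty finite set $R'$ meets a box $Q$ such that
$$|R'\cap\operatorname{shell}(Q)|\le\frac{3^k}{u}|R'\cap Q|.$$

Start with $A=\emptyset$. While $|A|<u^k$, choose such a box for $R'=R\setminus A$ and add $R'\cap Q$ to $A$. If this would exceed $u^k$ points, add only the required number, in lexicographic order.

A point of $R$ outside the final set $A$ belongs to $R'$ in every round. The rounds that add all of $R'\cap Q$ therefore account for at most $(3^k/u)u^k$ adjacent points in total. If the last round is partial, let $z$ be the last point added. The points left adjacent to that round lie in the shell, or in the two layers of $Q$ with first coordinate $z_1$ or $z_1+1$. There are at most $(3^k+2)u^{k-1}$ of them. ∎

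We can now characterize the languages decidable with a given number of samples.

**Theorem 3.** *Let $L$ be a language, $k\ge1$, and $T$ a bound. The following conditions are equivalent:*

*(i) $L\in\mathbf{SAMP}_k[T]$;*

*(ii) $L$ is decided by a network with $k$ cells and sample bound $cT$, for some integer $c$;*

*(iii) $I_k(H_{\mu,L},T)<\infty$ for some computable measure $\mu$.*

*Proof.* A *node of scale $i$* is a subset of $\Sigma^{\le N_i}$, tagged with $i$. Its *children* are the nodes of scale $i+1$ that restrict to it. Write $\mu(\sigma)=\mu_{N_i}(\sigma)$ and $L_i=L^{\le N_i}$. By (1), condition (iii) says that the numbers
$$x_i=2^{-i}\mu(L_i)^{-1/k}$$
are summable. The implication (i) → (ii) is immediate.

(ii) → (iii). Choose $\eta=2^{-e}<1/2$ such that the probability vector $p$ lies in $[\eta,1-\eta]^k$. By Lemma 1, there is an integer $d\ge e$ such that, with $h_i=2^{-d-i}$,
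$$|w|\le N_i\ \text{ and }\ \|q-q'\|\le3h_i\quad\Longrightarrow\quad|F_w(q)-F_w(q')|\le\tfrac1{12}\tag{3}$$
throughout this cube.

At scale $i$, divide $[\eta,1-\eta]^k$ into closed grid cubes of side $h_i$. Call a cube with center $q$ *good* if
$$|F_w(q)-\tfrac12|\ge\tfrac1{12}\quad\text{for all }|w|\le N_i$$
and, when $i>0$, its parent cube is good. Its *label* is the node $\{w\in\Sigma^{\le N_i}:F_w(q)>1/2\}$. Goodness and labels are computable. Property (3) has three consequences:

- the label of a good cube of positive scale is a child of the label of its parent cube;
- good cubes of scale $i$ with different labels have centers more than $3h_i$ apart;
- every cube of scale $i$ containing $p$ is good and has label $L_i$.

For a node $\sigma$ of scale $i$, let $E_\sigma$ be the union of the good cubes labelled $\sigma$. Put
$$G_\sigma=E_\sigma+[-h_i,h_i]^k,\qquad v_\sigma=\operatorname{vol}(G_\sigma),\qquad s_\sigma=\sum_{\tau\text{ child of }\sigma}v_\tau.$$
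These volumes are computable rationals. The sets $G_\sigma$ of a given scale are pairwise disjoint, and $v_{L_i}>0$ for all $i$. Moreover,
$$\Big(\bigcup_{\tau\text{ child of }\sigma}G_\tau\Big)+[-h_{i+1},h_{i+1}]^k\subseteq G_\sigma.$$
Whenever $s_\sigma>0$, the Brunn–Minkowski inequality therefore yields
$$v_\sigma^{1/k}\ge s_\sigma^{1/k}+h_i.\tag{4}$$

Define $\mu$ at scale $0$ in proportion to the volumes $v_\sigma$. If $s_\sigma>0$, give each child $\tau$ of $\sigma$ the mass $\mu(\sigma)v_\tau/s_\sigma$. Otherwise, divide the mass of $\sigma$ equally among its children. The masses at lengths other than the $N_i$ are obtained by summation. This defines a computable measure with $\mu(L_i)>0$ for all $i$.

Let $\rho_i=(v_{L_i}/\mu(L_i))^{1/k}$. By the definition of $\mu$ and (4),
$$\rho_{i+1}=\big(s_{L_i}/\mu(L_i)\big)^{1/k}\le\rho_i-h_i\,\mu(L_i)^{-1/k}=\rho_i-2^{-d}x_i.$$
All the $\rho_i$ are positive, so $\sum_i x_i\le2^d\rho_0$.

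(iii) → (i). For a scale $i_0$ to be chosen, put
$$u=\Big\lfloor\frac{C+1}{x_{i_0}}\sum_{i>i_0}x_i\Big\rfloor+1,\qquad\lambda=u2^{-i_0}.$$
Since $x_{i_0}\ge2^{-i_0}$, we have $\lambda\le(C+1)\sum_{i>i_0}x_i+2^{-i_0}$. Fix $i_0$ so large that $16k\lambda^2\le1/3$.

We assign *regions* to some nodes of scale $i\ge i_0$. The region of $\sigma$ will be a union of $u_\sigma^k$ closed grid cubes of side $2^{-i}$, for an integer $u_\sigma\ge1$. At scale $i_0$, only $L_{i_0}$ has a region, namely $[0,\lambda]^k$, and $u_{L_{i_0}}=u$.

Suppose that $\sigma$ has scale $i$ and has a region. Subdivide the region into $(2u_\sigma)^k$ cubes of side $2^{-i-1}$, and identify these with points of $\mathbb Z^k$. For each child $\tau$, set
$$u_\tau=\Big\lfloor2u_\sigma\big(\mu(\tau)/\mu(\sigma)\big)^{1/k}\Big\rfloor-C.$$
Retain the children with $u_\tau\ge1$. They have positive mass and satisfy
$$\sum_\tau(u_\tau+C)^k\le(2u_\sigma)^k.\tag{5}$$

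Treat these children in turn. Apply Lemma 2 to the cubes still available, assign the resulting $u_\tau^k$ cubes to $\tau$, and discard their available neighbors. This uses at most $u_\tau^k+Cu_\tau^{k-1}\le(u_\tau+C)^k$ cubes. By (5), enough cubes remain for every retained child.

The regions are computable. The region of a child lies in that of its parent. By induction, distinct regions of scale $i$ are at distance at least $2^{-i}$.

Every $L_i$ with $i\ge i_0$ receives a region. Indeed, $2(\mu(L_{i+1})/\mu(L_i))^{1/k}=x_i/x_{i+1}$, so
$$u_{L_{i+1}}x_{i+1}\ge u_{L_i}x_i-(C+1)x_{i+1}.$$
By the choice of $u$, these quantities remain positive. Compactness now gives a point $z$ common to the regions of all these $L_i$. Give the cells the probabilities $p_r=1/4+z_r/(2\lambda)$, and use the following procedure.

> **Procedure 1.** Input: a word $w$ of length $n$ and scale $i$.
>
> 1. If $i\le i_0$, answer from the finite set $L_{i_0}$.
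> 2. Compute the frequency $\hat p_r$ of ones in the first $T(n)$ samples of each cell, and put $\hat z_r=2\lambda(\hat p_r-1/4)$.
> 3. Construct the regions of scale $i$, and find a node $\sigma$ whose region is nearest to $\hat z$.
> 4. Accept if and only if $w\in\sigma$.

For $i>i_0$, we have $T(n)>4^{i-1}$, so each $\hat z_r$ has mean $z_r$ and variance at most $4\lambda^24^{-i}$. By Chebyshev's inequality,
$$\Pr\big(\|\hat z-z\|\ge2^{-i-1}\big)\le16k\lambda^2\le1/3.$$
Outside this event, the nearest region is that of $L_i$, and the decision is correct. ∎

In particular, $\mathbf{SNN}_k[T]\subseteq\mathbf{SAMP}_k[T]$.

For languages built from random advice, the quantifier over measures can be removed. Given $\alpha\in\Sigma^\omega$ and a non-decreasing function $a$, let
$$L_{\alpha,a}=\{1^m0^{n-m}:m\le n,\ m<a(n),\ \alpha_m=1\}.$$
If $a$ is regular, this language is decidable in deterministic linear time with advice $\alpha|a(n)$.

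**Proposition 4.** *Let $a:\mathbb N\to\mathbb N$ be computable and non-decreasing, with $a(n)\le n$ for large $n$. Let $\alpha$ be random. For every $k\ge1$ and every bound $T$,*
$$L_{\alpha,a}\in\mathbf{SAMP}_k[T]\iff I_k(2^a,T)<\infty.$$

*Proof.* Let $\beta$ be uniformly distributed. The law $\mu$ of $L_{\beta,a}$ is a computable measure with $H_{\mu,L_{\alpha,a}}\le2^a$. Together with Theorem 3, this gives the implication from right to left.

Conversely, let $\mu$ be any computable measure. For $n$ beyond some $n_0$, the set $L_{\beta,a}^{\le n}$ and the word $\beta|a(n)$ determine each other. Hence
$$M_n(\beta)=2^{a(n)}\mu_n(L_{\beta,a}^{\le n}),\qquad n\ge n_0,$$
is a nonnegative supermartingale with mean at most $1$. By the maximal inequality, the sets $\{\beta:\sup_nM_n(\beta)>2^m\}$ have measure at most $2^{-m}$. They are uniformly effectively open, so they form a Martin-Löf test. Thus $M_n(\alpha)$ is bounded, which means that $2^a=O(H_{\mu,L_{\alpha,a}})$. If $I_k(2^a,T)$ diverges, condition (iii) of Theorem 3 therefore fails for every $\mu$. ∎

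## 6. Networks and Machines with Advice

The regions in Theorem 3 may be slow to construct. For advice of a prescribed length, products of intervals suffice, and the test then characterizes computation time as well.

**Theorem 5.** *Let $k\ge1$, let $T$ be a time bound, and let $a$ be regular with $a(n)\le n$ for large $n$. The following conditions are equivalent:*

*(i) $I_k(2^a,T)<\infty$;*

*(ii) $\mathbf{PTMA}[\alpha,a,T]\subseteq\mathbf{SNN}_k[T]$ for every $\alpha\in\Sigma^\omega$;*

*(iii) $L_{\alpha,a}\in\mathbf{SNN}_k[T]$ for some random $\alpha$.*

*Proof.* The implication (ii) → (iii) is immediate, and (iii) → (i) follows from Proposition 4.

(i) → (ii). Distribute the bits of $\alpha$ cyclically among $k$ sequences. The first $b_i=\lceil a(N_i)/k\rceil$ bits of these sequences determine $\alpha|a(N_i)$. By (1), the numbers $x_i=2^{b_i-i}$ are summable. Choose an integer $u_0$ with $u_0x_0>2\sum_i x_i$.

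We encode each of the $k$ sequences separately. Its first $b_0$ bits are stored in the network and receive the interval $[0,u_0]$. Suppose that a word of length $b_i$ has an interval of length $u_i2^{-i}$, and put $d=b_{i+1}-b_i$. Starting at the left end, cut off $2^d$ consecutive blocks, each made of $\lfloor2^{1-d}u_i\rfloor$ units of length $2^{-i-1}$. Remove the last unit of each block. Assign the resulting closed intervals to the extensions of length $b_{i+1}$, in lexicographic order.

This gives
$$u_{i+1}=\lfloor2^{1-d}u_i\rfloor-1,\qquad u_{i+1}x_{i+1}\ge u_ix_i-2x_{i+1}.$$
Hence every $u_i$ is positive. Distinct intervals of scale $i$ are at distance at least $2^{-i}$. Choose $z_r$ in all the intervals of the $r$-th sequence, and set $p_r=1/4+z_r/(2u_0)$.

On an input of length $n$ and scale $i$, the network draws $O(4^i)=O(T(n))$ samples and counts the ones in linear time. With probability at least $9/10$, this estimates every $z_r$ with error less than $2^{-i-1}$. The network then descends through scales $1,\dots,i$, each time choosing the child interval nearest to the estimate. This recovers $\alpha|a(n)$.

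Each choice takes a constant number of operations on $O(i)$-bit integers. Each required $N_t\le4^t$ is found by binary search. Since $i=O(\log n)$, decoding takes time polynomial in $\log n$.

Finally, the network produces fair bits from fresh samples and runs the advised machine, with its error reduced to $1/10$ by repetition. The total time is $O(T)$, and the total error is below $1/3$. ∎

**Corollary 6.** *Let $f$ be a non-constant polynomial with nonnegative integer coefficients. Put $a=\lfloor\log f\rfloor$ and*
$$T_\gamma=f^2(\log f)^2(\log\log f)^\gamma.$$

*(i) If $\gamma>2$, then $\mathbf{PTMA}[\alpha,a,f]\subseteq\mathbf{SNN}_1[T_\gamma]$ for every $\alpha$.*

*(ii) For every random $\alpha$, the language $L_{\alpha,a}$ belongs to $\mathbf{PTMA}[\alpha,a,f]$ but not to $\mathbf{SNN}_1[T_2]$. In particular, it does not belong to $\mathbf{SNN}_1[f^2]$.*

*Proof.* We have $T_\gamma(N_i)=\Theta(4^i)$ and $\log f(N_i)=\Theta(i)$. The terms in (1) are therefore $\Theta\big(1/(i(\log i)^{\gamma/2})\big)$, and they are summable exactly when $\gamma>2$. Apply Theorem 5. ∎

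Part (ii) allows the network any probability, so it rules out the bound of [6, Proposition 12(ii)] under every encoding of the advice. The proof given there uses the assertion that numbers within $1/f$ of each other share their first $\log f$ binary digits. This fails near dyadic rationals, and Corollary 6 shows that no encoding avoids the difficulty.

For the remaining lower bounds, we use advice that grows only at sparse lengths. Given a bound $S$, let $J$ be the set of scales that occur with respect to $S$. For $i\in J$, let $n_i$ be the least length of scale $i$.

**Lemma 7.** *Let $j\ge1$, let $S$ be a polynomially bounded bound, and let $b:\mathbb N\to\mathbb N$ be computable and non-decreasing. Suppose that $\frac j2\log S-b$ is unbounded above. Then there is a computable non-decreasing function $a=O(\log n)$ such that $a-b$ is unbounded above and $I_j(2^a,S)<\infty$. If $S$ and $b$ are regular, so is $a$.*

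*Proof.* Scan $J$ in increasing order. After $m-1$ selections, select the next $i$ such that
$$ji\ge b(n_i)+(j+1)m.$$
There are infinitely many selections, since $ji-b(n_i)\ge\frac j2\log S(n)-b(n)$ for every $n$ of scale $i$.

Let $a$ start at $0$, and let it jump to $b(n_i)+m$ at the length $n_i$ of the $m$-th selection. Then $a-b$ is unbounded above, and $a(n_i)\le j(i-m)$. Thus $a=O(\log n)$, and the $m$-th jump contributes at most $2^{i-m}/2^{i-1}=2^{1-m}$ to $I_j(2^a,S)$.

Computing $a(n)$ requires inspecting $O(\log n)$ scales, whose first lengths are found by binary search. This proves the last assertion. ∎

For one cell, the next result halves the advice length of [6, Proposition 12(i)] and shows that it cannot be reduced further.

**Proposition 8.** *Let $k\ge1$, let $T$ be a time bound, and let $b$ be regular. The following conditions are equivalent:*

*(i) $b\ge\frac k2\log T-O(1)$;*

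*(ii) every language of $\mathbf{SNN}_k[T]$ belongs to $\mathbf{PTMA}[\beta,b+c,T^2]$ for some sequence $\beta$ and constant $c$.*

*Proof.* (i) → (ii). Let $\beta$ interleave the binary expansions of the probabilities. By Lemma 1, truncating each expansion after $\frac12\log T+O(1)$ bits changes the acceptance probabilities by at most $1/12$. The machine simulates the network with these truncated probabilities a constant number of times, and takes the majority.

(ii) → (i). If (i) fails, take $a$ from Lemma 7, with $j=k$ and $S=T$. By Theorem 5, $L_{\alpha,a}\in\mathbf{SNN}_k[T]$ for every $\alpha$. For uniform $\alpha$ and large $n$, the set $L_{\alpha,a}\cap\Sigma^n$ takes $2^{a(n)}$ equally likely values. A fixed machine with $b(n)+c$ advice bits decides at most $2^{b(n)+c}$ of them. Since $a-b$ is unbounded above, it succeeds at all lengths only for a null set of $\alpha$. There are countably many machines and constants, so (ii) fails. ∎

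## 7. Hierarchies

We now compare networks with different numbers of cells. Counting distinguishable vectors suggests that $j$ cells with $S$ samples should match $k$ cells with $S^{j/k}$ samples. This many samples suffice when the number of cells decreases. When it increases, a series must converge. We keep the notation $J$ and $n_i$ for the scales of $S$.

**Theorem 9.** *Let $j,k\ge1$, and let $S$ and $T$ be polynomially bounded bounds.*

*(i) If $j\ge k$, then $\mathbf{SAMP}_j[S]\subseteq\mathbf{SAMP}_k[T]$ if and only if $S^j=O(T^k)$.*

*(ii) If $j<k$, then $\mathbf{SAMP}_j[S]\subseteq\mathbf{SAMP}_k[T]$ if and only if*
$$\sum_{i\in J}\left(\frac{S(n_i)^j}{T(n_i)^k}\right)^{\frac1{2(k-j)}}<\infty.$$

*Proof.* We first show that $S^j=O(T^k)$ is necessary for all $j$ and $k$. Suppose that it fails. Apply Lemma 7 with $b(n)$ equal to $k$ times the scale of $n$ with respect to $T$. For the resulting function $a$, the ratio $2^{a/k}/\sqrt T$ is unbounded. By (2),
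$$I_j(2^a,S)<\infty\qquad\text{and}\qquad I_k(2^a,T)=\infty.\tag{6}$$
Proposition 4 then provides a separating language.

For sufficiency in both parts, let $L\in\mathbf{SAMP}_j[S]$. By Theorem 3, some $H=H_{\mu,L}$ satisfies $I_j(H,S)<\infty$, and it is enough to show that $I_k(H,T)<\infty$.

(i) By (2), $H^{1/j}=O(\sqrt S)$. The convexity of $t\mapsto t^{j/k}$ gives
$$H(n)^{1/k}-H(n-1)^{1/k}\le O\big(S(n)^{(j/k-1)/2}\big)\,\big(H(n)^{1/j}-H(n-1)^{1/j}\big).$$
Dividing by $\sqrt{T(n)}=\Omega(S(n)^{j/(2k)})$ and summing shows that $I_k(H,T)<\infty$.

(ii) Put $\theta=j/k$ and $z_i=(4^{ij}/T(n_i)^k)^{1/(2(k-j))}$ for $i\in J$. Up to constant factors, the $z_i$ are the terms of the stated series. They satisfy
$$z_i^{1-\theta}=2^{i\theta}/\sqrt{T(n_i)}.\tag{7}$$

Suppose that $\sum z_i<\infty$. With $N_i$ taken with respect to $S$, the numbers $x_i=2^{-i}H(N_i)^{1/j}$ are summable by (1). Grouping the lengths by scale, and using (7) and Hölder's inequality, we get
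$$I_k(H,T)\le\sum_{i\in J}\frac{H(N_i)^{1/k}}{\sqrt{T(n_i)}}=\sum_{i\in J}x_i^\theta z_i^{1-\theta}\le\Big(\sum x_i\Big)^\theta\Big(\sum z_i\Big)^{1-\theta}<\infty.$$

Suppose now that $\sum z_i=\infty$. By the first paragraph, we may assume that the $z_i$ are bounded. Let $J'$ consist of the $i\in J$ at which $2^{i/2}z_i$ is at least as large as all its earlier values. If $r$ is the last element of $J'$ not exceeding $i\in J$, then $z_i\le2^{-(i-r)/2}z_r$. Hence the sum over $J'$ also diverges.

For $i\in J'$, put
$$Z_i=\sum_{r\in J',\,r\le i}z_r,\qquad y_i=z_i/Z_i^{1/\theta}.$$
By the Abel–Dini theorem, $\sum y_i<\infty$ and $\sum z_i/Z_i=\infty$.

Between consecutive elements of $J'$, the quantity $2^iz_i$ grows by a factor of at least $\sqrt2$. The ratio of consecutive $Z_i$ tends to $1$, because the $z_i$ are bounded. After discarding finitely many elements of $J'$, the quantity $2^iy_i$ is therefore at least $2$ and grows by a factor of at least $4/3$ at each step.

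Let $G$ start at $1$ and jump to $(2^iy_i)^j$ at length $n_i$, for each remaining $i\in J'$. Then
$$I_j(G,S)\le1+2\sum y_i<\infty.$$
On the other hand, each jump of $G^{1/k}$ is at least a fixed fraction $c>0$ of its new value. By (7),
$$I_k(G,T)\ge c\sum\frac{(2^iy_i)^\theta}{\sqrt{T(n_i)}}=c\sum\frac{z_i}{Z_i}=\infty.$$
The values of $G$ are effectively given algebraic numbers, so $a=\lfloor\log G\rfloor$ is computable. It is $O(\log n)$ and satisfies (6). Proposition 4 again separates the classes. ∎

This yields an infinite hierarchy whose levels all carry the same number of bits, up to an additive constant.

**Corollary 10.** *For every integer $d\ge1$,*
$$\mathbf{SAMP}_1[n^d]\supsetneq\mathbf{SAMP}_2[n^{d/2}]\supsetneq\mathbf{SAMP}_3[n^{d/3}]\supsetneq\cdots.$$
*More precisely, for $j<k$ and $\gamma\ge0$,*
$$\mathbf{SAMP}_j[n^{d/j}]\subseteq\mathbf{SAMP}_k[n^{d/k}(\log n)^\gamma]\iff\gamma>2(1-j/k).$$

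*Proof.* The inclusions in the chain follow from Theorem 9(i). All large scales occur, and $\log n_i=\Theta(i)$. The series in Theorem 9(ii) thus has terms $\Theta(i^{-k\gamma/(2(k-j))})$. This proves the equivalence, and the case $\gamma=0$ proves strictness. ∎

Finally, we return to computation time and determine the cost of the reduction to a single cell.

**Theorem 11.** *Let $k\ge1$, and let $S$ and $T$ be time bounds.*

*(i) $\mathbf{SNN}_k[S]\subseteq\mathbf{SNN}_k[T]$ if and only if $S=O(T)$.*

*(ii) $\mathbf{SNN}_k[S]\subseteq\mathbf{SNN}_1[T]$ if and only if $S^k=O(T)$.*

*Proof.* For necessity in both parts, use the function $a$ from the first paragraph of the proof of Theorem 9, with the corresponding numbers of cells. It is regular by Lemma 7. For random $\alpha$, Theorem 5 places $L_{\alpha,a}$ in the class on the left and outside the class on the right.

Sufficiency in (i) is immediate. It remains to prove that $\mathbf{SNN}_k[S]\subseteq\mathbf{SNN}_1[S^k]$ for $k\ge2$. Let $p$ be the probability vector of the given network. Choose $t$ with $\varphi(t)=p$, where $\varphi$ is Peano's curve, and give the single cell probability $1/4+t/2$.

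For any fixed $\varepsilon>0$, a number $O(S^k)$ of samples yields an estimate $t'\in[0,1]$ such that $|t'-t|\le\varepsilon S^{-k/2}$ with probability at least $9/10$. Evaluating $\varphi(t')$ gives a dyadic vector $p'$ with $O(\log S)$ bits and
$$\|p'-p\|=O(\varepsilon^{1/k}S^{-1/2}).$$
By Lemma 1, if $\varepsilon$ is small enough, the given network errs with probability at most $5/12$ when run with $p'$.

One such run can be simulated in time $O(S^2)\subseteq O(S^k)$, using $O(S\log S)$ fair bits. The majority of a constant number of runs brings the total error below $1/3$. ∎

## 8. Conclusion

The number of samples needed to decide a language is determined by its description lengths under computable measures, through a single series. For regular resource bounds, this gives the optimal costs of the three stochastic simulations considered in [6]: the time to simulate advice, the advice to simulate a network, and the time to reduce several cells to one. The logarithmic factors arise because one probability vector must serve all input lengths, and they are invisible at any single length.

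Two questions remain. First, Theorems 3 and 9 place no limit on computation time, and we do not know a comparable characterization of individual languages for polynomial-time networks. Second, for $1<k<j$, Theorem 9 replaces $j$ cells with $S$ samples by $k$ cells with $S^{j/k}$ samples. We have not shown that networks running in time $S$ can always be converted in this way within time $O(S^{j/k})$.
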